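# Multivariate Spatial-temporal Prediction from Two Stations per Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factor methods for multivariate spatio-temporal data assume that all $p$ variables are recorded at the same $n$ sites. We ask what happens when each variable has its own $n$ randomly placed stations. On a common network, the kriging error for $\kappa$-smooth loading functions is at least of order $n^{-\kappa}$, however large $p$ and the record length $T$ are. Scattering the stations removes this barrier. For $n\ge2$ and $\kappa>1$, two eigen-analyses and one regression attain the error $(npT)^{-\kappa/(\kappa+1)}+(np)^{-1}+(nT)^{-1}$, and no placement of the stations and no predictor does better. In particular, two stations per variable give the parametric rate $1/p+1/T$, whatever the fixed number of spatial factors. Even one station per variable permits consistent kriging, at the slower minimax rate $p^{-\kappa/(\kappa+1)}+1/T$.

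## 1 Introduction

Environmental variables are often monitored by different agencies, each with its own network. Every station delivers a long time series, but a given variable may be recorded at only a few places. Geostatisticians call such data heterotopic, and call them isotopic when all variables share their sites. Entirely heterotopic data are considered awkward, since the empirical cross-variogram cannot be formed (Wackernagel, 2003).

Chen, Yao and Chen (2017) proposed a model in which a small matrix of latent time series drives all variables at all locations, through unknown variable loadings and unknown smooth spatial loading functions. It combines the matrix factor model of Wang et al. (2019) with the latent spatial structure of Huang et al. (2016), and was developed further by Chen et al. (2020). Both papers on this model treat isotopic data only, and for strong factors their approach needs the number of common sites to diverge. Yet the loading functions are shared by all variables, so measuring everything at the same places may be wasteful. How many stations does a variable need if the networks are allowed to differ?

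In this paper we show that one station is enough for consistency, and that two are enough for the rate that would hold with known loading functions. For fixed $n$ and smoothness $\kappa>1$, the minimax mean squared kriging errors are as follows.

| Design | Minimax error |
|---|---|
| $n$ sites common to all variables | bounded away from zero |
| one random station per variable | $p^{-\kappa/(\kappa+1)}+T^{-1}$ |
| $n\ge2$ random stations per variable | $p^{-1}+T^{-1}$ |

We also obtain the sharp rate when $n$ grows, and prove that independent uniform placement is rate-optimal among all designs. The randomness matters: no deterministic design with bounded $n$ is uniformly consistent.

Several lines of work are related. Chen, Fan and Wang (2026) study the benefit of joint prediction under heterotopic sampling for separable Gaussian processes. Caringi and Secchi (2026) report gains from fixed rank cokriging when a variable is missing on part of the domain. Low-rank tensors with an unknown smooth mode are analysed by Han et al. (2024) and Chen et al. (2024), with sampling points common to all series.

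The closest statistical results concern sparsely observed curves. Cai and Yuan (2011) showed that independent designs improve on common designs for estimating a mean function. Hall et al. (2006) showed that principal components can be estimated from a bounded number of points per curve, at the analogue of the rate $p^{-\kappa/(\kappa+1)}$. In matrix completion, Cao et al. (2023) recover the right singular vectors from two entries per row. These results concern population quantities, and the variation between curves or rows acts as noise. Here the entire field of each variable is recovered, and with two stations that variation no longer imposes a nonparametric rate.

Our eigen-analysis for the variable loadings is penalized optimal scoring (Hastie et al., 1995), with the variables as classes. The idea of linearizing a bilinear problem by inverting one factor is used in self-calibration (Ling and Strohmer, 2018). Our one-station predictor is a discrete parallel transport in the spirit of Singer and Wu (2012).

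Section 2 sets out the model and the designs. Sections 3 and 4 construct the estimators and the predictors. Section 5 states the upper and lower bounds, which are proved in the Appendix.

## 2 The Model

On $\mathcal S=[0,1]^2$, consider the model of Chen, Yao and Chen (2017) without covariates,
$$y_t(s)=\xi_t(s)+\epsilon_t(s),\qquad \xi_t(s)=BX_t'a(s),\qquad t=1,\dots,T. \tag{1}$$
Here $a(s)\in\mathbb R^d$ collects the spatial loading functions, $B=(b_1,\dots,b_p)'$ is the $p\times r$ variable loading matrix, $X_t$ is a $d\times r$ latent factor, and $\epsilon_t(s)$ is the nugget. The dimensions $d$ and $r$ are fixed and known, and we put $m=dr$. We condition on the factors, so their dynamics play no role.

Variable $j$ is recorded at $n$ sites $s_{j1},\dots,s_{jn}$. We call $i=(j,k)$ a *station*, and write $s_i$ for its site and $j(i)$ for its variable. There are $N=np$ stations. Station $i$ delivers
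$$y_i=\xi_{\cdot j(i)}(s_i)+\epsilon_i\in\mathbb R^T,\qquad \xi_{\cdot j}(s)=\big(a(s)'X_tb_j\big)_{t\le T}.$$
A *design* is a choice of the sites, possibly random, that does not depend on the parameters or on the observations. In the *scattered design* all $N$ sites are independent and uniform on $\mathcal S$. The kriging loss is
$$\ell(\hat\xi,\xi)=\frac1{pT}\sum_{j=1}^p\int_{\mathcal S}\|\hat\xi_{\cdot j}(s)-\xi_{\cdot j}(s)\|^2\,ds .$$

By absorbing linear transformations into $X_t$, we may normalize $\int aa'=I_d$ and $B'B=pI_r$. Write the $T\times m$ matrix with rows $\mathrm{vec}(X_t')'$ as $\sqrt T\,U\Lambda$, where $U'U=I_m$ and $\Lambda$ is $m\times m$. Then
$$\xi_{\cdot j}(s)=\sqrt T\,UF(s)b_j,\qquad F(s)=\Lambda\{a(s)\otimes I_r\}. \tag{2}$$

## 3 Estimation

Let $\kappa$ be the smoothness of $a$, and let $q$ be the largest integer strictly below $\kappa$. For a perfect square $J$, divide $\mathcal S$ into $J$ congruent square cells. The *sieve of size $J$* consists of the functions that are polynomials of degree at most $q$ on each cell. Let $u_J(s)$ be an orthonormal basis of it, each element of which is supported on one cell.

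### 3.1 Estimation for the Temporal Factor Space

Let $\hat U$ consist of the $m$ leading orthonormal eigenvectors of $\sum_iy_iy_i'$. We reduce each record to the vector
$$z_i=T^{-1/2}\hat U'y_i\in\mathbb R^m .$$
Up to a common rotation, $z_i$ estimates $F(s_i)b_{j(i)}$.

### 3.2 Estimation for the Variable Loadings

Suppose $n\ge2$. If $F(s)$ has a smooth left inverse, then applying it to $z_i$ returns approximately $b_{j(i)}$, wherever the station lies. We therefore look for smooth functions $g:\mathcal S\to\mathbb R^m$ such that $g(s_i)'z_i$ agrees across the stations of each variable.

Let $J_1$ be the largest perfect square not exceeding $p/\log^4p$, and take
$$\lambda\asymp T^{-1}+p^{-1}+J_1^{-\kappa}.$$
Put $\phi_i=u_{J_1}(s_i)\otimes z_i$ and $\bar\phi_j=n^{-1}\sum_k\phi_{jk}$. Define the $p\times p$ non-negative definite matrix $\hat M_B$ by
$$(\hat M_B)_{jl}=\frac1p\,\bar\phi_j'\Big(\frac1N\sum_i\phi_i\phi_i'+\lambda I\Big)^{-1}\bar\phi_l .$$
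Solving a ridge regression shows that, for every $\beta\in\mathbb R^p$,
$$\frac1p\beta'(I-\hat M_B)\beta=\min_g\Big[\frac1N\sum_i\{\beta_{j(i)}-g(s_i)'z_i\}^2+\lambda\int\|g\|^2\Big], \tag{3}$$
where the coordinates of $g$ range over the sieve of size $J_1$. The minimizer satisfies
$$\frac1n\sum_kg(s_{jk})'z_{jk}=(\hat M_B\beta)_j,\qquad j=1,\dots,p. \tag{4}$$
We define $\hat B=(\hat b_1,\dots,\hat b_p)'$ as $\sqrt p$ times the $r$ leading orthonormal eigenvectors of $\hat M_B$.

### 3.3 Estimation for the Latent Factor Field $F(s)$

Take a second sieve, of size $J_2\le N/\log^4p$, and let $u_Q$ denote its basis functions on a cell $Q$. On $Q$, let $\hat F$ be the $m\times r$ matrix polynomial $G$ of degree at most $q$ that minimizes
$$\sum_{s_i\in Q}\|z_i-G(s_i)\hat b_{j(i)}\|^2 .$$
The regressors are $\psi_i=u_Q(s_i)\otimes\hat b_{j(i)}$. If the smallest eigenvalue of $N^{-1}\sum_{s_i\in Q}\psi_i\psi_i'$ is below $1/4$, we discard the fit and set $\hat F=0$ on $Q$.

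## 4 Prediction

### 4.1 Two or More Stations per Variable

In view of (2), the record of variable $j$ at a new location $s$ is predicted by
$$\hat\xi_{\cdot j}(s)=\sqrt T\,\hat U\hat F(s)\hat b_j. \tag{5}$$

### 4.2 One Station per Variable

When $n=1$, no two stations can be matched. However, the variables recorded near $s$ form a random sample of all variables, so we can still estimate $\Omega(s)=F(s)F(s)'$. In general this determines $F(s)$ only up to a rotation depending on $s$. The Kronecker form in (2) removes the ambiguity. Indeed,
$$\Gamma(s):=\Omega(s)\Big(\int\Omega\Big)^{-1}=\Lambda\{a(s)a(s)'\otimes I_r\}\Lambda^{-1},$$
and therefore
$$\Gamma(v)F(w)=\{a(v)'a(w)\}F(v),\qquad \mathrm{tr}\{\Gamma(v)\Gamma(w)\}=r\{a(v)'a(w)\}^2. \tag{6}$$
If $a$ is continuous and never zero, then $a(v)'a(w)>0$ for nearby points. In that case (6) carries a record from $w$ to $v$.

Fix an integer $L$. Let $v_0=w,v_1,\dots,v_L=s$ be equally spaced on the segment from $w$ to $s$, and put
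$$\Pi(s,w)=\frac{\Gamma(v_L)\cdots\Gamma(v_1)}{\prod_{l=1}^L\big[r^{-1}\mathrm{tr}\{\Gamma(v_l)\Gamma(v_{l-1})\}\big]^{1/2}} .$$
For large $L$, (6) gives $\Pi(s,w)F(w)=F(s)$.

Indexing the stations by $j$, we estimate $\Omega$ by
$$\hat\Omega(s)=\frac1p\sum_j\{u_J(s)'u_J(s_j)\}\,z_jz_j',\qquad J\asymp p^{1/(\kappa+1)}.$$
Let $\hat\Pi$ be the plug-in version of $\Pi$, set to zero if it is undefined or if its spectral norm exceeds $L$. The predictor is
$$\hat\xi_{\cdot j}(s)=\sqrt T\,\hat U\,\hat\Pi(s,s_j)\,z_j. \tag{7}$$

## 5 Asymptotic properties

We let $p$ and $T$ tend to infinity at arbitrary relative rates, with $1\le n\le p^{C_0}$ for a constant $C_0$. In particular, $n$ may be fixed. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Positive constants $c$ and $C$ depend only on $d,r,\kappa,C_0$ and the constants in the tuning parameters. All statements hold for sufficiently large $p$ and $T$. "With high probability" means with probability at least $1-C\exp(-c\log^{5/4}p)$, which is $1-o(N^{-2})$.

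**Condition 1. Loading functions.** The coordinates of $a$ have derivatives up to order $q$ bounded by $C_0$, and those of order $q$ are Hölder continuous with exponent $\kappa-q$ and constant $C_0$. In addition, $\int aa'\succeq I_d/C_0$ and $\inf_s\|a(s)\|\ge1/C_0$.

**Condition 2. Variable loadings.** $\max_j\|b_j\|\le C_0$ and $B'B/p\succeq I_r/C_0$.

**Condition 3. Factors.** The eigenvalues of $T^{-1}\sum_t\mathrm{vec}(X_t)\mathrm{vec}(X_t)'$ lie in $[1/C_0,C_0]$.

**Condition 4. Nugget.** The pairs $(s_i,\epsilon_i)$ are independent. Given $s_i$, the entries of $\epsilon_i$ are independent and identically distributed, with mean zero and sub-Gaussian norm at most $C_0$. Their law may depend on the variable and on the site.

Let $\mathcal F$ be the class of signals satisfying Conditions 1–3. The normalization of Section 2 changes only the value of $C_0$.

Condition 1 allows each loading function to change sign, but excludes a common zero. It holds for the simulation example of Chen, Yao and Chen (2017). Some restriction of this kind is needed: if $a$ vanished on half of the square, a variable would record pure noise with probability $2^{-n}$. Condition 3 holds with probability tending to one for a stationary Gaussian matrix autoregression with non-singular innovation covariance.

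Our first result concerns the column space $\mathcal M(B)$. Let $P$ and $\hat P$ be the projections on $\mathcal M(B)$ and $\mathcal M(\hat B)$, and put $\mathcal D^2=1-\mathrm{tr}(\hat PP)/r$.

**Theorem 1.** *Under Conditions 1–4 and the scattered design with $n\ge2$, we have $\mathcal D^2\le C\lambda/n$ with high probability. If $\kappa>1$, this bound is of order $(np)^{-1}+(nT)^{-1}$.*

Theorem 2 bounds the kriging error. Define
$$R_{npT}=(npT)^{-\kappa/(\kappa+1)}+\frac1{np}+\frac1{nT}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, the predictor (5) satisfies*
$$\mathrm E\,\ell(\hat\xi,\xi)\le C\Big(\frac\lambda n+\frac{J_2}{npT}+J_2^{-\kappa}\Big). \tag{8}$$
*Take $J_2\asymp\min\{(npT)^{1/(\kappa+1)},\,np/\log^4p\}$. Then the right side is at most $CR_{npT}$ if $\kappa>1$, and at most $C\{R_{npT}+(np)^{-\kappa}\log^{4\kappa}p\}$ if $\kappa\le1$.*

For fixed $n\ge2$ and $\kappa>1$, we have $R_{npT}\asymp1/p+1/T$. By (8), applied with $\min(\kappa,2)$ in place of $\kappa$, this rate is attained with piecewise linear sieves, $J_2=J_1$ and $\lambda=1/p+1/T$. The smoothness then need not be known.

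Theorem 3 treats a single station.

**Theorem 3.** *Under Conditions 1–4 and the scattered design with $n=1$, the predictor (7) with a sufficiently large constant $L$ satisfies*
$$\mathrm E\,\ell(\hat\xi,\xi)\le C\big(p^{-\kappa/(\kappa+1)}+T^{-1}\big).$$

The last result gives lower bounds for every design.

**Theorem 4.** *Let $C_0$ exceed a constant depending on $d,r,\kappa$, and let all nugget entries be independent $N(0,1)$. Consider any design with $n$ stations per variable that uses at most $\nu$ distinct sites, and put $\mathcal R=\inf_{\hat\xi}\sup_{\xi\in\mathcal F}\mathrm E\,\ell(\hat\xi,\xi)$.*

*(i) $\mathcal R\ge c\,(R_{npT}+\nu^{-\kappa})$. The terms $(np)^{-1}$ and $(nT)^{-1}$ remain when $a$ is known.*

*(ii) If $n=1$, then $\mathcal R\ge c\,p^{-\kappa/(\kappa+1)}$.*

*(iii) If the design is non-random, then $\mathcal R\ge c\,n^{-1-\kappa}$.*

An isotopic design has $\nu=n$, and every design has $\nu\le np$. Thus Theorem 3 is sharp for all $\kappa>0$, and Theorem 2 is sharp for $\kappa>1$. For $n\ge2$ and $\kappa\le1$ our bounds may differ by a power of $\log p$, and we do not close that gap.

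As an illustration, let $\kappa=2$ and $T=p$. One scattered station per variable gives error $p^{-2/3}$, and two give $p^{-1}$. A common network needs at least order $\sqrt p$ stations per variable to match the latter.

## Appendix A Proofs

Sections A.1–A.4 assume the scattered design and the normalization of Section 2. By Condition 3, $\Lambda$ and $\Lambda^{-1}$ are bounded. We use three standard facts about piecewise polynomials of fixed degree on $J$ cells:

- $\|u_J(s)\|^2\le CJ$;
- $\sup_Q\|g\|^2\le CJ\int_Q\|g\|^2$ for a polynomial $g$ on a cell $Q$;
- a function of bounded $\kappa$-Hölder norm is within $CJ^{-\kappa/2}$ of its $L_2$ projection on the sieve, in supremum norm.

### A.1 Temporal factor space

**Lemma 1.** *Let $K\le N$ and $1\le J\le K/\log^4p$. Let $x_1,\dots,x_K$ be independent vectors of dimension at most $CJ$. Suppose that $\|K^{-1}\sum\mathrm Ex_ix_i'\|\le C$ and that $(\mathrm E\|x_i\|^v)^{1/v}\le Cv\sqrt J$ for all $v\ge2$. Then, with high probability,*
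$$\Big\|K^{-1}\sum_i(x_ix_i'-\mathrm Ex_ix_i')\Big\|\le 2\log^{-1/8}p .$$

*Proof.* Put $R=J\log^{5/2}p$. The moment bound gives $\Pr(\|x_i\|^2>R)\le C\exp(-c\log^{5/4}p)$. Hence, with high probability, replacing $x_i$ by $x_i1\{\|x_i\|^2\le R\}$ changes none of the vectors. It changes each $\mathrm Ex_ix_i'$ by at most $CJ\exp(-c\log^{5/4}p)$.

After truncation, the centred summands have norm at most $R$, and the sum of their expected squares has norm at most $CKR$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation $t\le1$ by $CJ\exp(-ct^2K/R)$. Take $t=\log^{-1/8}p$ and use $K/R\ge\log^{3/2}p$. ∎

We also apply Lemma 1 to sums within a variable. Suppose the $x_{jk}$ are independent and centred, with $(\mathrm E\|x_{jk}\|^v)^{1/v}\le C\sqrt{vJ}$. Symmetrization and the Kahane–Khintchine and Minkowski inequalities give
$$\Big(\mathrm E\Big\|n^{-1/2}\sum_kx_{jk}\Big\|^v\Big)^{1/v}\le Cv\sqrt J. \tag{9}$$
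So the lemma applies to these normalized sums with $K=p$, provided $J\le p/\log^4p$.

Write $\Delta=(np)^{-1}+(nT)^{-1}=(T+p)/(NT)$, and note that $\Delta\le C\lambda/n$.

**Lemma 2.** *Let $n\ge1$. With high probability, $\|\hat UO-U\|^2\le C\Delta$ for some orthogonal matrix $O$. For any given sieve size $J\le N/\log^4p$, with high probability,*
$$\max_Q\frac JN\sum_{s_i\in Q}\big(1+\|y_i\|^2/T\big)\le C .$$

*Proof.* Stack the records as the rows of $Y=\sqrt T\,ZU'+E$, where $Z$ has rows $\{F(s_i)b_{j(i)}\}'$. By Lemma 1 with $J=1$, we have $Z'Z/N=\Lambda\Lambda'+o(1)$.

Given the sites, $E'E$ has mean $\sigma I_T$ for some scalar $\sigma$. Sub-Gaussian and Bernstein bounds on nets of the unit spheres (Vershynin, 2018, Chapter 4) give, with probability at least $1-Ce^{-p}$,
$$\|Z'E\|\le C\sqrt{N(T+p)},\qquad \|E'E-\sigma I_T\|\le C\{\sqrt{N(T+p)}+T+p\}.$$
It follows that
$$\big\|(Y'Y-\sigma I_T)/(NT)-U(Z'Z/N)U'\big\|\le C\sqrt\Delta .$$
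The Davis–Kahan theorem proves the first claim.

For the second, apply Lemma 1 to the vectors in $\mathbb R^J$ whose only non-zero entry is $\{J(1+\|y_i\|^2/T)\}^{1/2}$, placed at the cell containing $s_i$. ∎

The matrix $\hat M_B$ and both predictors are unchanged when $\hat U$ is replaced by $\hat UO$, so we take $O=I$. Then
$$z_i=F(s_i)b_{j(i)}+e_i+\delta_i,\qquad e_i=T^{-1/2}U'\epsilon_i,\quad \delta_i=T^{-1/2}(\hat U-U)'y_i .$$
Given $s_i$, the vector $\sqrt T e_i$ is centred with bounded sub-Gaussian norm. Lemma 2 shows that, with high probability, every cell satisfies
$$\frac JN\sum_{s_i\in Q}\|\delta_i\|^2\le C\Delta,\qquad \frac JN\sum_{s_i\in Q}\|e_i\|^2\le C. \tag{10}$$

### A.2 Variable loadings

For $w\in\mathbb R^N$, put $\|w\|_N^2=N^{-1}\sum w_i^2$, and let $\bar w\in\mathbb R^p$ be the vector of its means within variables. For $\beta\in\mathbb R^p$, put $\|\beta\|_p^2=p^{-1}\sum\beta_j^2$. We also regard $\beta$ as the vector $(\beta_{j(i)})_i\in\mathbb R^N$. Let $P^\perp=I-P$.

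The next lemma is the only place where $n\ge2$ is used.

**Lemma 3.** *Let $n\ge2$. With high probability, the following holds for all $h:\mathcal S\to\mathbb R^r$ that are polynomials of degree at most $2q$ on each of the $J_1$ cells. If $w_i=h(s_i)'b_{j(i)}$, then*
$$\|P^\perp\bar w\|_p^2\le\frac4n\min_{\beta\in\mathbb R^p}\|w-\beta\|_N^2 .$$

*Proof.* Adding a constant vector to $h$ changes neither side, so assume $\int h=0$. Let $\tilde u$ be an orthonormal basis of the piecewise polynomials of degree at most $2q$, and set
$$x_i=\Big\{\tilde u(s_i)-\int\tilde u\Big\}\otimes b_{j(i)}.$$
Then $w_i=\theta'x_i$, where $\theta$ is the coefficient vector of $h$.

Since $B'B=pI_r$, both $\|w\|_N^2$ and $n\|\bar w\|_p^2$ have expectation $\|\theta\|^2$. Apply Lemma 1 to the $x_i$ and, through (9), to their sums within variables. Uniformly in $h$,
$$\|w\|_N^2=\{1+o(1)\}\|\theta\|^2,\qquad \|\bar w\|_p^2=\{1+o(1)\}\|\theta\|^2/n .$$
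Therefore
$$\min_\beta\|w-\beta\|_N^2=\|w\|_N^2-\|\bar w\|_p^2=\{1-1/n+o(1)\}\|\theta\|^2\ge\|\theta\|^2/3,$$
and the claim follows. ∎

*Proof of Theorem 1.* Let $F_1$ be the projection of $F$ on the sieve of size $J_1$, and put $\rho_i=(F-F_1)(s_i)b_{j(i)}+e_i$. For $g$ in that sieve, write $g(s_i)'z_i=w_i(g)+\eta_i(g)$, where
$$w_i(g)=g(s_i)'F_1(s_i)b_{j(i)},\qquad \eta_i(g)=g(s_i)'(\rho_i+\delta_i).$$
Lemma 3 applies to $w(g)$, with $h=F_1'g$.

*Step 1: the remainder.* We show that, with high probability and for all $g$,
$$\|\eta(g)\|_N^2\le C\lambda\int\|g\|^2,\qquad \|\bar\eta(g)\|_p^2\le\frac{C\lambda}n\int\|g\|^2. \tag{11}$$
By (10) and the bound on $\sup_Q\|g\|^2$,
$$N^{-1}\sum_i\{g(s_i)'\delta_i\}^2\le C\Delta\int\|g\|^2.$$
This controls the contribution of $\delta_i$ to both inequalities.

Next consider $x_i=\lambda^{-1/2}u_{J_1}(s_i)\otimes\rho_i$. These vectors are independent. They are centred, because $\mathrm E(e_i\mid s_i)=0$ and $F-F_1$ is orthogonal to the sieve. Since $J_1^{-\kappa}+T^{-1}\le C\lambda$, they satisfy $\mathrm Ex_ix_i'\preceq CI$ and $(\mathrm E\|x_i\|^v)^{1/v}\le C\sqrt{vJ_1}$. Lemma 1, applied to the $x_i$ and to their sums within variables, completes the proof of (11).

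*Step 2: the leading eigenvalues.* Let $\beta=Bv$ with $\|v\|=1$. The function
$$g^*(s)=(\Lambda')^{-1}\{a(s)\otimes v\}/\|a(s)\|^2$$
has bounded $\kappa$-Hölder norm by Condition 1, and $g^*(s)'F(s)b_j=\beta_j$ for all $s$ and $j$. Its projection $g$ on the sieve is bounded and satisfies $|w_i(g)-\beta_{j(i)}|\le CJ_1^{-\kappa/2}$.

By (3) and (11), $p^{-1}\beta'(I-\hat M_B)\beta\le C\lambda$. The Courant–Fischer theorem shows that the $r$ leading eigenvalues of $\hat M_B$ are at least $1-C\lambda\ge1/2$.

*Step 3: the leading eigenvectors.* Let $\hat\beta$ be a column of $\hat B$ with eigenvalue $\mu$, and let $\hat g$ be the corresponding minimizer in (3). Then
$$\|\hat\beta-w(\hat g)-\eta(\hat g)\|_N^2+\lambda\int\|\hat g\|^2=1-\mu\le C\lambda .$$
Thus $\int\|\hat g\|^2\le C$, and (11) gives $\|\hat\beta-w(\hat g)\|_N^2\le C\lambda$. Lemma 3 now yields $\|P^\perp\bar w(\hat g)\|_p^2\le C\lambda/n$.

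By (4), $\mu\hat\beta=\bar w(\hat g)+\bar\eta(\hat g)$. With the second bound in (11), this gives $\|P^\perp\hat\beta\|_p^2\le C\lambda/n$. The average of the left side over the $r$ columns is $\mathcal D^2$. ∎

### A.3 Kriging from two or more stations

*Proof of Theorem 2.* The predictor is unchanged when $\hat B$ is multiplied on the right by an orthogonal matrix. By Theorem 1 we may therefore assume that $\tilde b_j=\hat b_j-b_j$ satisfies $p^{-1}\sum\|\tilde b_j\|^2\le C\lambda/n$. For the $J_2$ cells define
$$\gamma_Q=N^{-1}\sum_{s_i\in Q}\|\tilde b_{j(i)}\|^2,\qquad\text{so that}\qquad\sum_Q\gamma_Q\le C\lambda/n .$$
By Lemma 1, the normalized Gram matrix of the vectors $u_{J_2}(s_i)\otimes b_{j(i)}$ is $I+o(1)$ with high probability. Let $\mathcal E$ be the event on which these statements, Lemma 2 and (10) hold.

*Discarded cells.* Replacing $b_j$ by $\hat b_j$ changes the normalized design matrix of a cell by at most $(CJ_2\gamma_Q)^{1/2}$ in norm. Hence a discarded cell has $\gamma_Q\ge c/J_2$, and
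$$\int_Q\|\hat F-F\|_F^2\le C/J_2\le C\gamma_Q .$$

*Retained cells.* Let $F_2$ be the projection of $F$ on the second sieve. Then $z_i=F_2(s_i)\hat b_{j(i)}+\tau_i+e_i$, where
$$\tau_i=(F-F_2)(s_i)b_{j(i)}-F_2(s_i)\tilde b_{j(i)}+\delta_i .$$
The Gram matrix is at least $I/4$. With all sums taken over $s_i\in Q$, the least squares formula gives
$$\int_Q\|\hat F-F_2\|_F^2\le\frac CN\sum\|\tau_i\|^2+C\Big\|\frac1N\sum\{u_Q(s_i)\otimes\tilde b_{j(i)}\}e_i'\Big\|_F^2+C\Big\|\frac1N\sum\{u_Q(s_i)\otimes b_{j(i)}\}e_i'\Big\|_F^2 .$$
Summed over the cells, the first term is at most $C(J_2^{-\kappa}+\lambda/n)$. The second is at most $C\gamma_Q$, by the Cauchy–Schwarz inequality and (10). The third involves independent centred summands, so its sum over all cells has expectation at most $CJ_2/(NT)$.

Since $\hat B'\hat B=pI_r$ and $F$ is bounded, on $\mathcal E$ we have
$$\ell(\hat\xi,\xi)\le3\int\|\hat F-F\|_F^2+\frac Cp\sum_j\|\tilde b_j\|^2+C\|\hat U-U\|^2 .$$
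This proves (8) for $\mathrm E(\ell\,1_{\mathcal E})$.

On every event, the discarding rule ensures that $\int\|\hat F\|_F^2\le4\|Y\|_F^2/(NT)$. Hence $\mathrm E\ell^2\le C$, and $\mathrm E(\ell\,1_{\mathcal E^c})=o(1/N)$. This proves (8).

With the stated $J_2$, the right side of (8) is at most a constant multiple of
$$R_{npT}+(\log^4p/N)^\kappa+n^{-1}(\log^4p/p)^\kappa .$$
If $\kappa>1$, the last two terms are $O(1/N)$. If $\kappa\le1$, the last term is at most the middle one. ∎

### A.4 Kriging from one station

*Proof of Theorem 3.* By Condition 1, for all large $L$ we have $a(v)'a(w)\ge\frac12\inf\|a\|^2$ whenever $\|v-w\|\le\sqrt2/L$. Then
$$\Pi(s,w)=\Lambda\{a(s)a(v_1)'\otimes I_r\}\Lambda^{-1}\big/\{a(v_1)'a(w)\}.$$
This matrix is bounded independently of $L$. Fix $L$ so large that also $\|\Pi\|\le L/2$.

Put
$$V=\sum_{l=0}^L\|\hat\Omega(v_l)-\Omega(v_l)\|+\int\|\hat\Omega-\Omega\| .$$
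The denominators defining $\Pi$ and the eigenvalues of $\int\Omega=\Lambda\Lambda'$ are bounded away from zero. So if $V$ is below a small constant, no truncation occurs and $\|\hat\Pi-\Pi\|\le CV$. Otherwise the same inequality holds because $\|\hat\Pi\|\le L$. Using $\Pi(s,s_j)F(s_j)=F(s)$, we obtain
$$T^{-1/2}\|\hat\xi_{\cdot j}(s)-\xi_{\cdot j}(s)\|\le C\big(V+\|e_j\|+\|\delta_j\|+\|\hat U-U\|\big), \tag{12}$$
where $V$ is computed along the segment from $s_j$ to $s$.

Let $\tilde\Omega$ be $\hat\Omega$ computed with $U$ in place of $\hat U$. The kernel $u_J(v)'u_J(s)$ is bounded by $CJ$ and vanishes unless $v$ and $s$ share a cell. Thus, on the event of Lemma 2,
$$\sup_v\|\hat\Omega(v)-\tilde\Omega(v)\|\le C\|\hat U-U\|\max_Q\frac Jp\sum_{s_j\in Q}\frac{\|y_j\|^2}T\le C\sqrt\Delta .$$

For fixed $v$, the matrix $\tilde\Omega(v)$ is a sum of independent terms with total variance at most $CJ/p$. Because $B'B=pI_r$, its mean is the sieve projection of $\Omega$ at $v$, plus $O(1/T)$. Replacing the $j$th term by an independent copy changes it by $O(J/p)$ in root mean square, conditionally on $s_j$. Consequently, uniformly in $v$ and $s_j$,
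$$\mathrm E\{\|\tilde\Omega(v)-\Omega(v)\|^2\mid s_j\}\le C(J^{-\kappa}+J/p+T^{-2}).$$
This applies to the points $v_l$, which depend only on $s$ and $s_j$.

Now square (12), average over $j$, integrate over $s$ and take expectations. The event of Lemma 2 contributes at most $C(J^{-\kappa}+J/p+\Delta)$, which has the required order. Its complement contributes $o(1/p)$, since $\ell\le C\{1+\|Y\|_F^2/(NT)\}$ always. ∎

### A.5 Lower bounds

*Proof of Theorem 4.* Writing $x$ for the first coordinate of $s$, let
$$a^0(s)=\big(1,\sqrt2\cos\pi x,\dots,\sqrt2\cos(d-1)\pi x\big)'.$$
Let $b_j^0$ cycle through the coordinate vectors of $\mathbb R^r$, and let $\mathrm{vec}(X_t^0)$ cycle through those of $\mathbb R^m$. The resulting signal $\xi^0$ is bounded and satisfies
$$T^{-1}\sum_t\xi^0_{tj}(s)^2\ge c\ \ \text{for all }j,s,\qquad p^{-1}\sum_j\int(\xi^0_{tj})^2\ge c\ \ \text{for all }t .$$
We use the signals
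$$\xi_{tj}(s)=\exp\{h(s)+\zeta_j+\chi_t\}\,\xi^0_{tj}(s).$$
For large $C_0$, they belong to $\mathcal F$ whenever $|\zeta_j|\le1$, $|\chi_t|\le1$ and $h$ has $\kappa$-Hölder norm at most one.

We apply Assouad's argument conditionally on the design. The signals are indexed by independent uniform signs, each attached to its own block of triples $(t,j,s)$. Suppose that flipping a sign always moves the signal by at least $D$ in loss on its block, and moves the law of the data by at most $1/2$ in total variation. The two losses of any prediction on that block add up to at least $D/2$. Hence the block contributes at least $D/8$ to the average risk. Below, $c_1$ is a sufficiently small constant, and unspecified parameters among $h,\zeta,\chi$ are zero.

*(i)* Take $\zeta_j=\pm c_1(nT)^{-1/2}$. A flip affects $nT$ observations, so its Kullback–Leibler divergence is at most $Cc_1^2$. There are $p$ blocks, each with $D\ge c/(npT)$. This gives $c/(nT)$. In the same way, $\chi_t=\pm c_1(np)^{-1/2}$ gives $c/(np)$. Neither family changes $a$.

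Next take $J$ cells and a non-zero smooth function $\varphi$ supported inside $\mathcal S$. Let $\varphi_Q$ be its copy on the cell $Q$, with the same height, and set
$$h=c_1J^{-\kappa/2}\sum_Q\omega_Q\varphi_Q,\qquad\omega_Q=\pm1. \tag{13}$$
This function has Hölder norm at most one, and each cell has $D\ge cJ^{-\kappa-1}$.

At least half of the cells contain at most $2N/J$ stations. For these cells the divergence is at most $Cc_1^2NTJ^{-\kappa-1}$. The choice $J\asymp(NT)^{1/(\kappa+1)}$ gives $c(NT)^{-\kappa/(\kappa+1)}$. If instead $J\ge2\nu$ and $J\asymp\nu$, then at least half of the cells are empty, which gives $c\nu^{-\kappa}$.

*(ii)* Use (13) with $J\asymp p^{1/(\kappa+1)}$ and $J\ge4$. Draw the $\zeta_j$ independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$, and reveal $\theta_j=h(s_j)+\zeta_j$ to the statistician. Given $\theta$, the law of the data does not depend on the signs. The target is
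$$\xi_{tj}(s)=e^{\theta_j}e^{h(s)-h(s_j)}\xi^0_{tj}(s),\qquad|\theta_j|\le2 .$$

Consider a cell $Q$ with at most $2p/J$ stations. At least $p/2$ variables have $s_j\notin Q$, and for them a flip of $\omega_Q$ changes $h(s)$ on $Q$ but not $h(s_j)$. Thus $D\ge cJ^{-\kappa-1}$ for every value of $\theta$.

The square root of the density of $\zeta_j$ is Lipschitz and compactly supported. Hence the squared Hellinger distance between the two laws of $\theta$ is at most $Cc_1^2(p/J)J^{-\kappa}\le Cc_1^2$. Summing over the at least $J/2$ such cells gives $cJ^{-\kappa}$.

*(iii)* Take $J\ge2n$ with $J\asymp n$. Some cell $Q$ contains at most $p/2$ stations. Since the design is non-random, we may set $b_j=0$ for every variable with a station in $Q$, and let the remaining $b_j$ cycle through the coordinate vectors. Condition 2 still holds. The two choices $h=\pm c_1J^{-\kappa/2}\varphi_Q$ give the same law of the data, while the loss between the two signals is at least $cJ^{-\kappa-1}$. ∎
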